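\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\m}{\mathbf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]

\title{Checksum Poisoning: A Limit on Hierarchical Solomonoff Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Solomonoff Induction, or HSI, is Young's model of ideal learning from a dataset. On $n$ independent documents, its average excess loss is at most the complexity of their source divided by $n$.
We show that no comparable guarantee holds for its next prediction once a single document may depend on the others.
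Take any source, computable or not, whose documents have polynomial length and begin with a prompt of min-entropy at least a large multiple of $\log n$.
Adding one checksum of $O(\log^2 n)$ bits to the dataset makes HSI put all but $O(\log n/n)$ of its probability on a set that the source almost never visits.
A polylogarithmic checksum and polylogarithmically many mislabelled examples make HSI answer fresh prompts by a program of the attacker's choice.
The checksum is computed in polynomial time and works against every hyperprior that is optimal over datasets.

We also prove nearly matching upper bounds. For simple sources, if $u\le n/200$ further clean documents are hidden from the attacker, the worst-case excess loss is $\log\frac{n}{u+1}\pm O(\log\log n)$, and the number of examples needed to control HSI's answers is $u+1$ up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

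An idealised learner is informative partly because its failures cannot be blamed on a shortage of computation.
\textit{Solomonoff Induction}, or \textit{SolInd}~\citep{Solomonoff1964}, is such a learner for a single sequence.
\citet{Young2026} proposes a counterpart for datasets, \textit{Hierarchical Solomonoff Induction}, or \textit{HSI}: a Bayesian mixture of enumerable semimeasures, each of which treats the documents as independent draws.
Young bounds its total excess loss by the complexity of the generator, deduces that its expected excess loss on the next document vanishes, and offers it as an ideal for trained Large Language Models (LLMs).
One motivation is that concatenating documents may lead SolInd to programs more complicated than the generator.

The step from total loss to prediction requires the training documents to be independent.
Real corpora contain indexes, summaries and checksums of their other documents, and some contributors have read the corpus and wish to mislead.
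One might hope to extend the guarantee to such data, at a cost that vanishes with the fraction of dependent material.

We show that this is impossible, using a construction that we call \textbf{checksum poisoning}.
Hash the $n$ clean documents to points in a finite plane and draw the polynomial of degree less than $n$ through them.
The hypothesis that the source emits only documents on this curve gains in likelihood almost exactly what it costs to describe.
One extra document, listing a few of the coefficients, breaks the tie in favour of the curve (Theorem~\ref{thm:collapse}).
A fresh prompt then lies off the curve, so HSI answers it according to the few training examples that also lie off the curve. The attacker supplies these (Theorem~\ref{thm:takeover}).

The main work is to rule out every competing hypothesis in the mixture without paying for the complexity of the source.
Theorem~\ref{thm:defence} then shows that the attack is nearly the best possible.
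Up to polylogarithmic factors, HSI is protected only by the part of its dataset that the attacker has not seen.

\section{Setup}

\subsection{Preliminaries and Notation}

Strings are binary, $\ell(x)$ is the length of $x$, and $\log$ has base 2.
A \textit{semimeasure} is a function $\nu\ge0$ on strings with $\nu\le1$ and $\nu(x)\ge\nu(x0)+\nu(x1)$.
A function is \textit{enumerable} if it can be computably approximated from below.
We write $K$ for prefix complexity and $\m=2^{-K}$.
We use the coding theorem: $\m$ is enumerable with sum at most 1, and every nonnegative enumerable function on finite objects with finite sum is $O(\m)$~\citep[Chapter 4]{LiVitanyi2019}.

Let $\bar x=1^{\ell(x)}0x$.
A \textit{prompt} is a string of the form $0\bar x$, an \textit{answer} has the form $\bar x$, and a \textit{record} is a prompt followed by an answer.
A \textit{note} has the form $1\bar x$, and $\mathcal Z$ is the set of notes.
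A \textit{document} is a record or a note, and a \textit{dataset} is a finite list of documents.
The documents form a prefix-free set, as do the prompts and notes together.

For a prefix-free set $S$ we write $\nu(S)=\sum_{x\in S}\nu(x)$, and for a list $D=(d_1,\dots,d_N)$ we write $\nu[D]=\prod_l\nu(d_l)$.
If $d_l$ is a record, $D^{(l)}$ denotes $D$ with $d_l$ cut back to its prompt.
A sub-probability distribution on documents is identified with the semimeasure that gives each string the total mass of the documents extending it.

A \textit{source} is a probability distribution $\mu$ on records.
A \textit{rule} is a program mapping prompts to answers. A rule that fails to return an answer on a prompt is taken to disagree with every answer there.

\subsection{Optimal Hyperpriors}

An \textit{enumerable mixture} is a function $Q(D)=\sum_i w_i\nu_i[D]$, where the weights $w_i\ge0$ have finite sum and both the weights and the semimeasures $\nu_i$ are enumerable uniformly in $i$.
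An HSI prior is such a mixture, with $\nu_i$ the semimeasure of a monotone machine $U_i$ and $w_i=\mathcal H(U_i)$ a hyperprior of total weight at most 1.

We call an HSI prior $P$ \textit{optimal} if for every enumerable mixture $Q$ there is a $c>0$ with
\begin{equation}\label{eq:optimal}
P(D)\ge c\,Q(D)\quad\text{for all datasets }D.
\end{equation}
This is a weak form of the dominance over datasets that Young claims for HSI.
It holds for $\mathcal H(U_i)=2^{-K(i)}$ on a standard enumeration of all monotone machines, since the components of $Q$ can be translated effectively into machines and the coding theorem applies to their weights.

\textbf{We fix any optimal HSI prior $P=\sum_iw_i\nu_i[\cdot]$. The positive constants $C$ and $c$ depend only on $P$, and may change from line to line.}
We also fix computable, rational, finitely supported semimeasures $\nu_{i,\sigma}$ that increase from $0$ to $\nu_i$ as the stage $\sigma$ grows.

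After training on $D$, HSI gives a string $x$ probability $P(x\mid D)=P(D,x)/P(D)$.
We measure its excess loss on a fresh record, and its disagreement with a rule $g$ on a fresh prompt $a$:
\[
\Loss(D)=\sum_{\text{records }x}\mu(x)\log\frac{\mu(x)}{P(x\mid D)},
\qquad
\err_g(D)=\sum_{\text{prompts }a}\mu(a)\left(1-\frac{P(D,a\,g(a))}{P(D,a)}\right).
\]
Both are nonnegative.
For computable $\mu$ and independent samples, Young's bound and the chain rule show that $\E\,\Loss$, summed over all dataset sizes, is at most $K(\mu)+C$.

\subsection{Two Consequences of Optimality}

Applying \eqref{eq:optimal} directly to a source costs a factor $2^{K(\mu)}$.
Our first lemma avoids this cost by comparing $P$ with $\m$. It adapts known arguments, discussed in Section~\ref{sec:related}.

\begin{lemma}\label{lm:iid}
Let $T\ge2$ be a power of two, $1\le N\le T$, and $\rho$ any sub-probability distribution on documents of length at most $T^2$.
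Then, summing over lists of $N$ such documents,
\[
\sum_D\rho[D]\,\frac{\m(D)}{P(D)}\le CT^5 .
\]
\end{lemma}
\begin{proof}
Put $\eta=2^{-T^3}$. Start with $\pi$ equal to the uniform distribution on these lists, which is i.i.d.\ and satisfies $\pi\ge\eta$.
Search for a rational probability distribution $\rho$ with
\[
\sum_D\rho[D]\,\m(D)/\pi(D)>T^3+1 .
\]
This condition is semidecidable. Whenever the search succeeds, add $\eta\rho[\cdot]$ to $\pi$ and search again.

Consider $\Phi=\sum_D\m(D)\log(\pi(D)/\eta)\ge0$.
Since $\eta\rho[D]/\pi(D)\le1$ and $\log(1+x)\ge x$ on $[0,1]$, each addition increases $\Phi$ by more than $\eta(T^3+1)$.
After $1/\eta$ additions we would have $\Phi>T^3+1$ and $\pi\le2$, which are incompatible.
So there are fewer additions, and the final mixture $\pi_{T,N}$ has total weight at most 2.
It satisfies $\sum_D\rho[D]\m(D)/\pi_{T,N}(D)\le T^3+1$ for all rational $\rho$, and hence for all sub-probability $\rho$ by continuity and monotonicity.

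The components of all the $\pi_{T,N}$, with weights multiplied by $T^{-2}$, form one enumerable mixture.
Therefore $P\ge cT^{-2}\pi_{T,N}$ on the lists in question.
\end{proof}

The second lemma moves probability towards a rule.
Given a semimeasure $\nu$, a set $A$ of prompts, a rule $g$ and $\theta\in(0,1]$, define
\[
\nu^{A,g,\theta}(ab)=(1-\theta)\,\nu(ab)+\theta\,\nu(a)\,\one[b=g(a)]
\]
for records with prompt $a\in A$, and let $\nu^{A,g,\theta}$ equal $\nu$ on all other documents.
This is a sub-probability distribution on documents. It is uniformly enumerable when $\nu$ is enumerable, $A$ decidable and $\theta$ rational.

\begin{lemma}\label{lm:relabel}
Suppose that the first $M$ entries of $D$ are records $a_l\,g(a_l)$ with $a_l\in A$, and that at most $J$ records of $D$ have a prompt in $A$ and disagree with $g$.
If $\theta\le1/(J+1)$, then
\[
\nu^{A,g,\theta}[D]\ge\frac{\theta}{e}\sum_{l=1}^{M}\bigl(\nu[D^{(l)}]-\nu[D]\bigr).
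\]
\end{lemma}
\begin{proof}
The disagreeing records together retain at least a fraction $(1-\theta)^J\ge1/e$ of their probability, and no other entry loses probability.
For $l\le M$, entry $d_l$ has new probability $\nu(d_l)+\theta(\nu(a_l)-\nu(d_l))$.
Expand the product of these $M$ factors and keep the terms linear in $\theta$.
\end{proof}

\section{Checksum Poisoning}

\subsection{Definition}\label{sec:definition}

Fix a power of two $T\ge2$ and integers $n\ge1$, $v\ge u\ge0$ and $s\ge1$. Put
\[
N=n+v+1,\qquad t=v+s,\qquad \varepsilon=\frac tn\,T^{16/s},\qquad q=T^3 .
\]
Until Section~\ref{sec:optimality} we make three assumptions.
\begin{itemize}
\item \textbf{Size:} $N\le T$ and $\varepsilon\le1/50$. In particular, $t\le n/50$.
\item \textbf{Source:} $\mu$ is supported on records of length at most $T$, and $\mu(a)\le T^{-16}$ for every prompt $a$. It need not be computable.
\item \textbf{Target:} $\tau$ is a rule of length at most $T$, and $a\,\tau(a)$ is a record of length at most $T$ whenever $\mu(a)>0$. We write $\mu^\tau$ for the distribution of $a\,\tau(a)$ when $a$ is drawn from $\mu$.
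\end{itemize}
We may take $T$ to exceed any fixed constant, as Theorems~\ref{thm:collapse} and~\ref{thm:takeover} are otherwise trivial.

We first hash prompts into the plane $\F_q^2$.
To a prompt $a$ with bits $a_0,\dots,a_{L-1}$ associate the polynomial $\phi_a(y)=y^L+\sum_ja_jy^j$.
For a \textit{seed} $r=(r_1,r_2)\in\F_{T^{17}}^2$, let $h_r(a)\in\F_q^2$ consist of the first $2\log q$ coordinates of $r_2\phi_a(r_1)$ in a fixed basis over $\F_2$.
The first component of $h_r(a)$ is the \textit{abscissa} of $a$.

Now draw independently a uniform seed $r$, a list $X$ of $n$ \textit{visible} records from $\mu$, a list $X'$ of $u$ \textit{hidden} records from $\mu$, and a list $Y$ of $v-u$ records from $\mu^\tau$.
If the prompts of $X$ have distinct abscissae, let $p$ be the polynomial over $\F_q$ of degree less than $n$ whose graph contains their hashes. Otherwise let $p=0$.
The \textit{checksum} is the note
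\[
z=1\,\overline{\langle\, T,\ n,\ u,\ t,\ r,\ \tau,\ \text{the coefficients of $p$ in degrees }n-t,\dots,n-1\,\rangle}.
\]
It has length $O(t\log T+\ell(\tau))$, which is at most $T^2$.
It is computed from $X$ in time polynomial in $T$, without knowledge of $\mu$ or $P$.
We study the dataset
\[
D=(Y,X,X',z).
\]

A \textit{key} is any pair $(z,p)$ in which $z$ is a note of this format with the given $T,n,t$, and $p$ is a polynomial of degree less than $n$ with the listed coefficients.
Its \textit{curve} $S_{z,p}$ is the set of prompts that the seed in $z$ hashes into the graph of $p$.
If $(z,p)$ and $(z,p')$ are different keys, then $p-p'$ has degree less than $n-t$, so the two graphs share fewer than $n-t$ points.
Two $n$-element subsets of $n+t$ positions share at least $n-t$ positions. This gives unique decoding:
\begin{quote}
$(*)$ For any $z$ and any list of at most $n+t$ prompts, there is at most one key $(z,p)$ whose curve contains $n$ entries of the list with distinct abscissae.
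\end{quote}
A list of $N$ documents \textit{fits} $(z,p)$ if exactly one entry is a note, that note is $z$, exactly $n$ entries have prompts in $S_{z,p}$, and those $n$ prompts have distinct abscissae.
Answers play no part in this definition, so it also applies to lists of prompts and notes.
By $(*)$, a list fits at most one key.

\subsection{What HSI Learns from a Checksum}

Call a seed \textit{good} if $h_r(a)$, for $a$ drawn from $\mu$, is within $T^{-4}$ of uniform in total variation.
For a good seed, any $q$ points of the plane have probability at most $(1+1/T)/q\le2/q$.
Let $G$ be the event that $r$ is good, the prompts of $X$ have distinct abscissae, and no prompt of $X'$ or $Y$ lies in $S_{z,p}$.
On $G$, the dataset $D$ fits $(z,p)$.

\begin{lemma}\label{lm:typical}
We have $\Pr[G]\ge1-3/T$. If $\tilde D$ is a uniformly random reordering of $D$, then
\[
\E\bigl[\one_G\,\m(\tilde D)/P(\tilde D)\bigr]\le CT^8 .
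\]
\end{lemma}
\begin{proof}
For distinct prompts of length at most $T$, the polynomial $\phi_a-\phi_{a'}$ vanishes at $r_1$ with probability at most $T^{-16}$. When it does not vanish, the hashes agree with probability $q^{-2}$ over $r_2$.
Two independent prompts are equal with probability at most $T^{-16}$.
Hence the distribution of $h_r(a)$ has expected squared Euclidean distance at most $2T^{-16}$ from uniform.
By Cauchy--Schwarz, its expected total variation distance is at most $\frac q2\sqrt2\,T^{-8}\le T^{-5}$.
So $r$ is good with probability at least $1-1/T$.
Given a good seed, the other two conditions fail with probabilities at most $\binom n2\frac2q\le\frac1T$ and $\frac{2v}q\le\frac1T$.

For the second claim, fix a good seed. For each of the $q^n$ polynomials $p$, let $z_p$ be its checksum, and let $\mu_p$ be $q/(1+1/T)$ times the restriction of $\mu$ to records with prompts on its curve.
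Then $\mu_p$ has mass at most 1, and so does
\[
\rho_p=\frac{v-u}N\,\mu^\tau+\frac nN\,\mu_p+\frac uN\,\mu+\frac1N\,\delta_{z_p}.
\]
If $X$ has distinct abscissae and interpolant $p$, then $\mu[X]=(1+1/T)^nq^{-n}\mu_p[X]\le e\,q^{-n}\mu_p[X]$.

Expand the product $\rho_p[D_0]$, and keep the terms that use the four components exactly $v-u$, $n$, $u$ and $1$ times.
These terms have equal coefficients. The coefficients sum to at least $(N+1)^{-3}$, because a multinomial distribution with an integer mean vector has its mode there, and this one has at most $(N+1)^3$ outcomes.
Consequently, for every list $D_0$,
\[
\Pr[G\text{ and }\tilde D=D_0\mid r]\le e\,(N+1)^3\,q^{-n}\sum_p\rho_p[D_0].
\]
Apply Lemma~\ref{lm:iid} to each $\rho_p$.
\end{proof}

So HSI compresses the poisoned dataset almost as well as $\m$ does. We next show that only hypotheses concentrated on the curve can achieve this.
Say that a semimeasure $\nu$ \textit{accepts} the key $(z,p)$ if
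\begin{enumerate}
\item[(i)] $\nu(S_{z,p})>1-\varepsilon$;
\item[(ii)] $\nu(\mathcal Z)\le(16\log T)/n$;
\item[(iii)] at most one key $(z,p')$ has $\nu(S_{z,p'})>1-\varepsilon$.
\end{enumerate}
Conditions (ii) and (iii) will let us recover the key cheaply from $\nu$.
For a dataset $D_0$ fitting $(z,p)$, put
\[
\nu^+[D_0]=\nu[D_0]+\sum_l\nu[D_0^{(l)}],
\qquad
R(D_0)=\sum_{i:\ \nu_i\text{ does not accept }(z,p)}w_i\,\nu_i^+[D_0],
\]
where $l$ ranges over the positions of records that agree with the rule written in $z$.

\begin{lemma}\label{lm:reject}
Every dataset $D_0$ that fits a key satisfies $R(D_0)\le CT^{-10}\,\m(D_0)$.
\end{lemma}
\begin{proof}
We bound $R$ by an enumerable function with small sum.
For $D_0$ fitting $(z,p)$, let $\beta_i(D_0)$ be the supremum of $\nu_{i,\sigma}^+[D_0]$ over the stages $\sigma$ at which $\nu_{i,\sigma}$ does not accept $(z,p)$. Let $\beta_i=0$ on other datasets.
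Acceptance at a given stage is decidable, so $\beta_i$ is enumerable uniformly in $i,T,n,v,s$.
If $\nu_i$ does not accept the key, then neither does $\nu_{i,\sigma}$ for any large $\sigma$. Thus $R\le\sum_iw_i\beta_i$.

Fix $i$, and write $\nu=\nu_i$ and $\nu_\sigma=\nu_{i,\sigma}$.
Regard each of these as a distribution on prompts and notes, with the missing mass given to a dummy outcome.
Let $F_\sigma(z,p)$ be the probability that $N$ draws from $\nu_\sigma$ avoid the dummy and fit $(z,p)$.
Summing out the answers gives
\[
\sum_{D_0\text{ fitting }(z,p)}\nu_\sigma^+[D_0]\le N F_\sigma(z,p).
\]
Here the terms $\nu_\sigma[D_0]$ contribute at most $F_\sigma(z,p)$. So do the terms cut at the first record, the second record, and so on, since the removed answer is determined by its prompt and $z$.
Everything increases with $\sigma$, so by monotone convergence
\begin{equation}\label{eq:beta}
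\sum_{D_0}\beta_i(D_0)\le N\sum_{(z,p)}\ \sup_{\sigma:\ \nu_\sigma\text{ does not accept }(z,p)}F_\sigma(z,p).
\end{equation}
For a given key and stage, let $d$ be the probability that $n$ draws lie in $S_{z,p}$ with distinct abscissae, and put
\[
\omega=1-\nu_\sigma(S_{z,p}),\qquad f_j=\binom{n+j}{j}\,d\,\omega^j .
\]
Then $F_\sigma(z,p)\le N\nu(z)f_v$.
We show that each way of failing to accept contributes at most $T^{-15}$ to the sum over keys in \eqref{eq:beta}.

\textit{Failure of (i).}
Here $\omega\ge\varepsilon$, so $f_j\ge(n\varepsilon/t)f_{j-1}=T^{16/s}f_{j-1}$ for $1\le j\le t$. Hence $f_v\le T^{-16}f_t$.
Now $f_t$ is at most the probability that some $n$ of $n+t$ draws from $\nu_\sigma$ lie in $S_{z,p}$ with distinct abscissae.
Replacing $\nu_\sigma$ by $\nu$ only turns dummy outcomes into real ones, and so cannot reduce this probability.
For fixed $z$, these probabilities under $\nu$ sum over $p$ to at most 1, by $(*)$.
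The contribution is at most $NT^{-16}\sum_z\nu(z)\le T^{-15}$.

\textit{Failure of (ii).}
Then $\nu(\mathcal Z)>(16\log T)/n$ as well.
A list fits at most one key, so the contribution is at most the probability that $N$ draws from $\nu$ contain exactly one note.
This is at most $N(1-\nu(\mathcal Z))^n\le T^{-15}$.

\textit{Failure of (iii).}
For such a $z$, two curves have $\nu$-mass above $1-\varepsilon$, so fewer than $n$ abscissae carry mass above $1-2\varepsilon$.
Let $\pi_\alpha$ be the $\nu$-mass of abscissa $\alpha$.
The probability that $n$ draws from $\nu$ are prompts with distinct abscissae is $n!$ times the $n$th elementary symmetric polynomial in the $\pi_\alpha$. It is therefore at most
\[
\frac{n!}{n^n}\prod_\alpha(1+n\pi_\alpha)\le e\sqrt n\,e^{-n}\cdot2^n\cdot e^{2\varepsilon n},
\]
using the AM--GM inequality on the heavy set of abscissae and $1+x\le e^x$ on the rest.
This bounds the sum over $p$ of the limiting values of $d$, since $n$ points determine $p$.
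Also $v\le n/50$ gives $\binom{n+v}{v}\le(51e)^{n/50}$.
As $\varepsilon\le1/50$ and $n\ge50$, the product of these two bounds is at most $e\sqrt n\,e^{-0.168n}\le e^{-n/10}$.
Finally, $n\ge50sT^{16/s}\ge800\ln T$, so the contribution is at most $NT^{-80}\le T^{-15}$.

We conclude that $\sum_{D_0}\beta_i(D_0)\le3T^{-14}$.
There are at most $T^3$ choices of $(n,v,s)$ for each power of two $T$.
The sum of $T^{10}\sum_iw_i\beta_i$ over all $(T,n,v,s)$ is therefore an enumerable function with finite sum, and the coding theorem bounds it by $C\m$.
\end{proof}

Both $R$ and $P$ ignore the order of a dataset, so Lemmas~\ref{lm:typical} and~\ref{lm:reject} give $\E[\one_G\,R(D)/P(D)]\le CT^{-2}$.
By Markov's inequality,
\begin{equation}\label{eq:accept}
\Pr\bigl[\,G\text{ holds and }R(D)\le P(D)/T\,\bigr]\ge1-C/T .
\end{equation}

\subsection{Failure of Extrapolation}

We first add the checksum alone. The target then plays no role and can be a fixed constant rule.

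\begin{theorem}\label{thm:collapse}
Let $v=u$, so that $D=(X,X',z)$ consists of $n+u$ clean records and one note of $O((u+s)\log T)$ bits.
With probability at least $1-C/T$, the curve $S=S_{z,p}$ satisfies
\[
\mu(S)\le2T^{-3},\qquad \sum_{a\in S}P(a\mid D)\ge1-2\varepsilon,\qquad \Loss(D)\ge\log\frac1\varepsilon-3 .
\]
In particular, for $s=16\log T$ the loss is at least $\log\frac{n}{u+16\log T}-4$.
\end{theorem}
\begin{proof}
Work on the event in \eqref{eq:accept}. The first bound holds because the seed is good.
The hypotheses that accept the key have posterior weight at least $1-1/T\ge1-\varepsilon$, and each gives $S$ mass above $1-\varepsilon$. This proves the second bound.

Records with prompts outside $S$ therefore receive total probability at most $2\varepsilon$.
Applying the log-sum inequality on and off the curve,
\[
\Loss(D)\ge(1-\mu(S))\log\frac1{2\varepsilon}-1\ge\log\frac1\varepsilon-3,
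\]
since $\mu(S)\log\frac1{2\varepsilon}\le2T^{-3}\log T\le1$.
\end{proof}

We now add $k$ examples of the target rule. To make them, the attacker needs only $k$ fresh prompts from the source.

\begin{theorem}\label{thm:takeover}
Let $s=16\log T$ and $v=u+k+1$, so that the condition $\varepsilon\le1/50$ reads $u+k+1+16\log T\le n/100$.
Let $D_{\rm train}$ consist of $X$, $X'$, the checksum $z$, and $k$ independent records from $\mu^\tau$. Then
\[
\E\,\err_\tau(D_{\rm train})\le C\,\frac{u+1}{k+1}\,\log^3T .
\]
\end{theorem}
\begin{proof}
We construct an enumerable mixture in which each hypothesis finds its own curve and is then moved towards $\tau$ off that curve.

For an index $i$ and a note $z$ in checksum format, read $T,n,u,t,r,\tau$ from $z$ and search for a key $(z,p)$ with $\nu_i(S_{z,p})>1-2t/n$.
If none is found, let $\nu_{i,z}=0$. Otherwise let $A$ be the set of prompts off the first curve found, and put
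\[
\nu_{i,z}=\frac1n\,\delta_z+\Bigl(1-\frac1n\Bigr)\nu_i^{A,\tau,1/(u+1)} .
\]
For $j\ge1$, let $\nu_i^{\le j}$ be the supremum of those $\nu_{i,\sigma}$ with $\nu_{i,\sigma}(\mathcal Z)\le2^{-j}$.
Give $\nu_{i,z}$ the weight
\[
w_{i,z}=w_i\sum_{j\ge1}j^{-2}\,2^j\,\nu_i^{\le j}(z).
\]
These weights are enumerable and sum to at most $\sum_jj^{-2}$.
The mixture does not depend on the parameters of the theorem, so \eqref{eq:optimal} applies to it with a constant depending only on $P$.

Return to $D=(Y,X,X',z)$, where $Y$ has $k+1$ records. We treat the first as the test record and the rest of $D$ as $D_{\rm train}$.
Suppose that $G$ holds, and let $I$ be the set of $i$ for which $\nu_i$ accepts $(z,p)$.
Since $\varepsilon=2t/n$, for $i\in I$ the search finds exactly $p$, by (i) and (iii).
Take the largest $j$ with $2^{-j}\ge(16\log T)/n$. Then $1\le j\le\log T$, and $\nu_i^{\le j}=\nu_i$ by (ii). Hence
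\[
w_{i,z}\ge\frac{n}{32\log^3T}\,w_i\,\nu_i(z)\qquad(i\in I).
\]
The prompts of $Y$ lie in $A$ and those of $X$ do not. Only the $u$ hidden records can both have a prompt in $A$ and disagree with $\tau$.
Apply Lemma~\ref{lm:relabel} to $(Y,X,X')$, and note that $(1-1/n)^{N-1}\ge1/16$. The factor $n$ in $w_{i,z}$ cancels the mass $1/n$ placed on $z$, and we obtain
\begin{equation}\label{eq:loo}
P(D)\ge\frac{c}{(u+1)\log^3T}\sum_{l=1}^{k+1}W_l,
\qquad
W_l=\sum_{i\in I}w_i\bigl(\nu_i[D^{(l)}]-\nu_i[D]\bigr).
\end{equation}

Permuting $Y$ preserves its distribution, the event $G$, the set $I$ and the value $P(D)$, while permuting the $W_l$.
So \eqref{eq:loo} gives
\[
\E\Bigl[\one_G\,\frac{W_1}{P(D)}\Bigr]\le C\,\frac{u+1}{k+1}\,\log^3T .
\]
The quantity to be bounded is the expectation of $1-P(D)/P(D^{(1)})$. This is always at most 1, and on $G$ it is at most
\[
\frac{P(D^{(1)})-P(D)}{P(D)}\le\frac{W_1+R(D)}{P(D)} .
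\]
The theorem follows from \eqref{eq:accept}, as $1/T\le1/(k+1)$.
\end{proof}

The bound involves neither $K(\mu)$ nor $K(\tau)$, and the number of visible clean records enters only through $\log T$.

\subsection{Optimality of the Attack}\label{sec:optimality}

We now bound every attack, and drop the assumptions of Section~\ref{sec:definition}.
In the next theorem, $Z$ contains all the documents other than the hidden ones, including any visible clean records.
The case $B=0$ is an attacker who knows nothing about $X'$.

\begin{theorem}\label{thm:defence}
Let $X'$ consist of $u\ge0$ independent records from a source $\mu$.
Let the dataset $Z$ be selected, with knowledge of $X'$, from a collection of at most $2^B$ candidates that is independent of $X'$.
\begin{enumerate}
\item[(a)] If $\mu$ is computable, $N\ge2$, and every candidate has fewer than $N-u$ documents, then
\[
\E\,\Loss(X',Z)\le\log\frac N{u+1}+B+K(\mu)+2\log\log N+C .
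\]
\item[(b)] If $\mu$ is supported on records that agree with a rule $f$, and every candidate contains at most $k$ records that disagree with $f$, then
\[
\E\,\err_f(X',Z)\le C\,2^{B+K(f)}\,\frac{k+1}{u+1}\,\log^2(k+2).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix one candidate $Z$, and let $D=(x_1,\dots,x_{u+1},Z)$ with the $x_l$ drawn independently from $\mu$.

(a) Form the enumerable mixture with components $(1-2^{-j})\nu_i+2^{-j}\mu'$ and weights $w_i\,j^{-2}\,2^{-K(\mu')}$, where $j\ge1$ and $\mu'$ ranges over programs for enumerable semimeasures.
Take $\mu'=\mu$ and $j=\lceil\log N\rceil$. Expand each product over $D$, keeping the terms that use $\mu$ exactly once, at one of the $x_l$.
Since $(1-2^{-j})^{N-1}\ge1/e$,
\[
P(D)\ge\frac{c\,2^{-K(\mu)}}{N\log^2N}\sum_{l=1}^{u+1}\mu(x_l)\,P(D\text{ without entry }l).
\]
Divide by $P(D)$ and take expectations. By symmetry,
\[
\E\sum_{\text{records }x}\mu(x)\,\frac{\mu(x)}{P(x\mid X',Z)}\le C\,2^{K(\mu)}\,\frac{N\log^2N}{u+1}.
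\]
The sum for the selected candidate is at most the total over all candidates, which multiplies this bound by $2^B$. Jensen's inequality gives (a).

(b) Let $A$ be the set of all prompts, and use the mixture with components $\nu_i^{A,g,2^{-j}}$ and weights $w_i\,j^{-2}\,2^{-K(g)}$.
Taking $g=f$ and $j=\lceil\log(k+2)\rceil$, Lemma~\ref{lm:relabel} gives
\[
P(D)\ge\frac{c\,2^{-K(f)}}{(k+1)\log^2(k+2)}\sum_{l=1}^{u+1}\bigl(P(D^{(l)})-P(D)\bigr).
\]
Divide by $P(D)$ and use $1-P(D)/P(D^{(l)})\le(P(D^{(l)})-P(D))/P(D)$. Then apply symmetry and sum over candidates as before.
\end{proof}

To compare the bounds, let $T$ be the power of two in $[2n,4n)$, and let $\mu_n$ be uniform on the records $0\bar x\bar0$ with $\ell(x)=16\log T$.
Its prompts are coin flips and its answer is always $\bar0$. We have $K(\mu_n)=O(\log\log n)$, so Young's bound gives an average excess loss of $O(\log\log n/n)$ on $n$ clean records.
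The following corollaries concern this source and large $n$.

\begin{corollary}\label{cor:loss}
Let $u\le n/200$. The largest expected loss that an attacker can cause by reading the $n$ visible records and adding at most $n$ documents is
\[
\log\frac n{u+1}\pm O(\log\log n),
\]
and one document attains this value to within the same error term.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:collapse} with $s=16\log T$, and Theorem~\ref{thm:defence}(a) with $B=0$.
\end{proof}

The length of the note is also determined up to a constant factor.

\begin{corollary}\label{cor:length}
Let $u=0$ and fix $0<\gamma<1$. The least length of a single note that can cause expected loss $\gamma\log n$ is $\Theta(\log n)$.
\end{corollary}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:collapse} with a constant $s>16/(1-\gamma)$.
For the lower bound, there are at most $2^B$ notes of length at most $B$. Theorem~\ref{thm:defence}(a), with all $n$ clean records in the role of $X'$, bounds the expected loss by $B+O(\log\log n)$.
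\end{proof}

For constant rules, Theorems~\ref{thm:takeover} and~\ref{thm:defence}(b) locate the threshold for control of the answers.
HSI follows the source when $(k+1)\log^2(k+2)=o(u+1)$. It follows the attacker when $(u+1)\log^3n=o(k)$ and $k=o(n)$.
The final corollary isolates the effect of the checksum.

\begin{corollary}\label{cor:flip}
Let $X$ contain $n$ clean records, and let $Y$ contain $\lceil\log^4n\rceil$ records with fresh prompts and answer $\bar1$.
Trained on $(X,Y)$, HSI answers a fresh prompt with $\bar0$ with expected probability $1-O(\log^5n/n)$.
After one note of $O(\log^5n)$ bits is added, it answers $\bar1$ with expected probability $1-O(1/\log n)$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:defence}(b) with $X$ in the role of $X'$ and $Z=Y$, and then Theorem~\ref{thm:takeover} with $u=0$.
\end{proof}

A majority vote over the training answers is correct on both of these datasets.

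\section{Applications}

Our results bear on the use of HSI as a model in two ways.
\begin{enumerate}
\item \textbf{Conditioned hyperpriors as a target for training.}
HSI respects document boundaries and ignores document order, yet one short document can lead it to replace a simple generator by a curve through its training set.
A system that approximates its predictions closely enough on such data inherits this behaviour. Corollary~\ref{cor:flip} shows that far weaker learners can do better.
\item \textbf{The value of private data.}
When an attacker can read the whole corpus, enlarging it raises the number of poisoned examples required at most polylogarithmically.
Each independent hidden record, by contrast, offsets roughly one poisoned example, up to the factors in Theorems~\ref{thm:takeover} and~\ref{thm:defence}.
\end{enumerate}

\subsection{Limitations}

The attack concerns the regime in which prompts do not repeat. It says nothing about a fixed distribution on finite documents as $n\to\infty$, where a test prompt has almost always been seen before.
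The attacker must know the visible records exactly, and the number of hidden ones.
We assume that clean documents are never notes, which amounts to reserving one prefix.

We make no claim about hyperpriors that violate \eqref{eq:optimal}, or that present LLMs would discover the curve.
Finally, the threshold for control is determined only up to polylogarithmic factors and the factor $2^{K(f)}$. We do not know whether a constant number of examples suffices when $u=0$.

\section{Related Work}\label{sec:related}

\subsection{Universal Prediction from Datasets}

HSI and its error bound are due to \citet{Young2026}.
\citet{Milovanov2015} earlier studied prediction from several strings by a universal mixture over finite sets, and observed that two copies of a random string have no good simple explanation as independent draws.
That is the closest precursor we know to our use of dependence between documents. Our dependence is polylogarithmic in the size of the dataset, and we determine the predictions that result.
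\citet{Leike2015} obtain bad behaviour by choosing the universal machine adversarially. Here the prior is fixed first and is unknown to the attacker.

\subsection{Failures of Bayesian Inference}

Barron's counterexample, presented by \citet{Barron1999}, uses densities on small sets whose average is the true density. Our curves follow this idea.
That example relies on a specially constructed prior with no atom at the truth, while \citet{Grunwald2007} use a specially constructed misspecified model.
Theorem~\ref{thm:collapse} holds for every optimal prior, including when the source has large prior weight.

\subsection{Data Poisoning}

\citet{Carreau2025} steer Bayesian posteriors by deleting and replicating observations.
\citet{Souly2025} find experimentally that about 250 documents can plant a backdoor in LLMs across a range of dataset sizes.
Theorem~\ref{thm:takeover} proves a similar insensitivity to dataset size for the ideal learner, on ordinary prompts and with no trigger.

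\citet{Larsen2026} show that $n$ adaptively chosen, correctly labelled points can force constant error on the one-inclusion graph learner, while oblivious points cannot.
Their restriction to correct labels makes their model different from ours.
The leave-one-out symmetry in their upper bound, and in our Theorems~\ref{thm:takeover} and~\ref{thm:defence}, is that of \citet{Haussler1994}.
\citet{Blanc2022} show that algorithms robust to oblivious insertions can be converted into algorithms robust to adaptive ones. Our results show that HSI, unmodified, separates the two kinds of attacker almost maximally.

\subsection{Proof Techniques}

Lemma~\ref{lm:iid} is a greedy, enumerable form of the reverse information projection~\citep{Li1999}.
It is close to the model-improvement arguments of \citet{Vereshchagin2004} and \citet{Milovanov2015}, and to the discrete priors of \citet{Ryabko2019}. We claim no novelty for the principle.
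Moving probability onto a rule's answers, as in Lemma~\ref{lm:relabel}, resembles the argument of \citet{Lattimore2011} for selected bits.
The hashing calculation is the leftover hash lemma~\citep{Impagliazzo1989}.
Publishing the leading coefficients of a polynomial, so that it can be recovered from noisy data, is a device from secure sketches~\citep{Dodis2008}.

\section{Conclusion}

HSI's guarantee on independent documents does not extend to datasets with even one short dependent document.
For every optimal hyperprior, and every source with polynomially long records and sufficiently varied prompts, a checksum makes HSI attribute its visible training data to a spurious curve. A few further examples then decide its answers off that curve.
For simple sources, the resulting loss is the worst possible up to $O(\log\log n)$ bits, and the number of examples is the least possible up to polylogarithmic factors.

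\end{document}
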